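# A short proof that the *SLSPP*-algorithm has no secondary rays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kremers and Talman approach an equilibrium of an economy with linear production technologies through a sequence of linear stationary point problems (*SLSPP*). Their main theorem says that, if production without input is impossible, the pivoting algorithm used for these problems never meets a ray. We derive this from one identity, which gives an explicit bound on the variables and also justifies the stopping rule. A change of variables turns the case distinctions of the algorithm into a single complementary pivot rule. Finite termination of each iteration then follows in a few lines, under the nondegeneracy assumption of the original paper. A lexicographic variant needs no such assumption. Convergence of the outer sequence is not addressed.

## 1 Introduction

The subject of this paper is the convergence proof of a pivoting algorithm for economies with linear production technologies. In Mathiesen [12] the equilibrium conditions of such an economy are linearized repeatedly, and each linearization is treated by complementary pivoting. The pivoting may end on a ray, in which case there is no next iterate. Eaves [5] avoids this by means of a stationary point formulation. Kremers and Talman [9], whose account of these two methods we follow, use ideas of Kamiya and Talman [7] to obtain an algorithm with only one equation per commodity. It can start at any normalized price vector at which no activity is profitable.

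The main result of [9] is its Theorem 5.1, which states that the pivot systems of this algorithm contain no ray. Under nondegeneracy it follows that each linearized problem is solved in finitely many steps. The proof in [9] supposes that a ray exists and shows, for five groups of variables in turn, that its direction vanishes. The step from there to finite termination rests on a discussion of five kinds of end points, with coordinates that change from face to face. We know of no other proof for this algorithm. Related termination results are given by Dai and Talman [2] for unbounded polyhedra, and by Cao and Ferris [1] and Kim, Huber and Ferris [8] for a different path, which starts on a ray.

In this paper the pivot system is multiplied by the difference of two price vectors, one in the current face and one at which every activity makes a loss. The result is a single equation in which all sign-restricted multipliers have positive coefficients and the other side is bounded. This proves the theorem. We also write all pivot systems in the same variables, so that the algorithm walks along edges of one fixed polyhedron.

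The tools are classical. The loss-making price vector comes from the theorem of Gordan [6], of which we include a proof. Bounding multipliers by means of a strictly feasible point goes back to Uzawa [15]; see also Nedić and Ozdaglar [13]. Multiplication by a point of the current face already occurs in [9]. The path argument is that of Lemke and Howson [11] and Lemke [10]. The link between Lemke's path and stationary points on expanding sets is found in Eaves [4], and von Stengel, van den Elzen and Talman [14] put a related algorithm for games into Lemke's form. Our contribution is the shorter proof that these tools give for the result of [9].

Section 2 describes the economy and Section 3 the linearized problem. Section 4 restates the algorithm, and Section 5 contains the proofs, which use no result of [9]. Section 6 compares the two arguments. The Appendix, on which nothing else depends, treats degenerate problems.

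## 2 The economy and an interior price vector

There are $n+1$ commodities and $l$ activities. The net outputs $a^1,\dots,a^l\in\Re^{n+1}$ of the activities form the columns of a matrix $A$. As in [9], nothing can be produced without input.

**Assumption 2.1** *The only $y\ge 0$ with $Ay\ge 0$ is $y=0$.*

Let $e$ be the vector of ones and $e(j)$ the $j$-th unit vector in $\Re^{n+1}$. The normalized prices at which no activity is profitable form the polytope
$$S^n_A=\{p\in\Re^{n+1}\mid p\ge 0,\ e^\top p=1,\ A^\top p\le 0\}.$$

**Lemma 2.1** (Gordan) *Under Assumption 2.1 there is an $r\in S^n_A$ with $r_i>0$ for all $i$ and $r^\top a^j<0$ for all $j$.*

**Proof:**
By Assumption 2.1 the convex hull $H$ of the vectors $e(i)$ and $-a^j$ does not contain the origin. The point $r$ of $H$ nearest to the origin satisfies $r^\top c\ge r^\top r>0$ for all $c\in H$. Divide $r$ by $e^\top r$. □

## 3 The linear stationary point problem

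Let $z$ be the excess demand function, which is homogeneous of degree zero. Iteration $k$ of the *SLSPP* starts from a point $v=p^k\in S^n_A$ at which $z$ is differentiable. This point may lie on the boundary. The function $z$ is replaced by its linearization
$$z^k(p)=b+Mp,\qquad b=z(v),\quad M=\nabla z(v),$$
where $Mv=0$ by homogeneity. No other property of $b$ and $M$ will be used.

**Definition 3.1** *A point $p\in S^n_A$ solves the linear stationary point problem $LSPP_k$ if $(p-u)^\top z^k(p)\ge 0$ for every $u\in S^n_A$.*

A solution of $LSPP_k$ serves as $p^{k+1}$. From now on $k$ is fixed.

## 4 The algorithm in scaled prices

For a pair $\mathcal G=(\mathcal G^1,\mathcal G^2)$ consisting of a set of activities and a set of commodities, put
$$\mathcal F(\mathcal G)=\{q\in S^n_A\mid q^\top a^j=0\ (j\in\mathcal G^1),\ q_j=0\ (j\in\mathcal G^2)\}.$$
Suppose this face is nonempty, and let $w^0,\dots,w^m$ be an affine basis of its affine hull. The pivot system of [9] is
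$$\lambda Mw^0+\sum_{j=1}^m\lambda_jM(w^j-w^0)-\sum_{j\in\mathcal G^1}y_ja^j+\sum_{j\in\mathcal G^2}\mu_je(j)-\beta e=-b. \tag{4.1}$$
A solution is *admissible* if $0<\lambda\le 1$, all $y_j$ and $\mu_j$ are nonnegative, and $w^0+\lambda^{-1}\sum_j\lambda_j(w^j-w^0)$ lies in $\mathcal F(\mathcal G)$. An empty face has no admissible solutions.

We replace $\lambda,\lambda_1,\dots,\lambda_m$ by the scaled price vector
$$x=\lambda w^0+\sum_{j=1}^m\lambda_j(w^j-w^0).$$
This linear substitution is injective, because $e^\top x=\lambda$ and the vectors $w^j-w^0$ are linearly independent. Write $\lambda=e^\top x$ and $s=-A^\top x$, and let $Q$ be the polyhedron of all $(x,y,\mu,\beta)$ with
$$b+Mx=Ay-\mu+\beta e,\qquad x,\ s,\ y,\ \mu\ge 0,\qquad \lambda\le 1. \tag{4.2}$$
Let $L(\mathcal G)$ be the face of $Q$ on which
$$s_j=0\ \ (j\in\mathcal G^1),\quad y_j=0\ \ (j\notin\mathcal G^1),\quad x_j=0\ \ (j\in\mathcal G^2),\quad \mu_j=0\ \ (j\notin\mathcal G^2).$$
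The admissible solutions of (4.1) correspond exactly to the points of $L(\mathcal G)$ with $x\ne 0$. Each point of $Q$ represents the price vector
$$p=(1-\lambda)v+x\in S^n_A,\qquad\text{for which}\quad z^k(p)=b+Mx.$$

Call $s_j$ and $y_j$ *partners*, and likewise $x_j$ and $\mu_j$. Choosing $\mathcal G$ means fixing one of each two partners at zero. We call the other one *released*.

The algorithm of [9] first solves the linear program $\max\{b^\top q\mid q\in S^n_A\}$ and its dual
$$\min\{\beta\mid b=Ay-\mu+\beta e,\ y\ge0,\ \mu\ge0\}.$$
Let $\mathcal G_0$ consist of the indices of the positive $y_j$ and $\mu_j$. The dual solution together with $x=0$ is a point $X_0\in L(\mathcal G_0)$. From $X_0$ and $\mathcal G_0$ the algorithm repeats the following step.

> Stop if $v\in\mathcal F(\mathcal G)$. Otherwise move to the other end point of $L(\mathcal G)$. Stop if $\lambda=1$ there. If not, change $\mathcal G$ by fixing the released variable that has become zero and releasing its partner.

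Cases 1 to 5 of [9] are, in this order, the vanishing of $1-\lambda$, $y_j$, $\mu_j$, $s_j$ and $x_j$. The updates of $w^0,\dots,w^m$ made there change the coordinates but not the path.

The following assumption spells out the nondegeneracy that [9] invokes at the start, along the segments, and at their end points. It is used only in Theorem 5.2.

**Assumption 4.1**

*i) The initial linear program and its dual have unique optimal solutions, and the inequalities binding at the primal solution are those indexed by $\mathcal G_0$.*

*ii) Every set $L(\mathcal G)$ along which the algorithm moves has dimension one.*

*iii) At an end point of such a set with $x\neq0$, exactly one among $1-\lambda$ and the released variables is zero.*

## 5 Convergence issues

Take a point of $L(\mathcal G)$ and any $q\in\mathcal F(\mathcal G)$. Then $q^\top Ay=0$ and $q^\top\mu=0$, so multiplying the equation in (4.2) by $q$ gives $\beta=q^\top(b+Mx)$. Multiplying it by $q-u$ gives
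$$(q-u)^\top(b+Mx)=u^\top\mu+(-A^\top u)^\top y\qquad\text{for all } u\in S^n_A. \tag{5.1}$$
Both the stopping rule and the main theorem are read off from this identity.

**Lemma 5.1** *Let $p$ be the price vector of a point of $L(\mathcal G)$. If $\lambda=1$ or $v\in\mathcal F(\mathcal G)$, then $p$ solves $LSPP_k$.*

**Proof:**
In either case $p=(1-\lambda)v+x$ lies in $\mathcal F(\mathcal G)$. Take $q=p$ in (5.1). The left side is $(p-u)^\top z^k(p)$ and the right side is nonnegative. □

The next result contains Theorem 5.1 of [9]. It requires neither nondegeneracy nor simplicity of $S^n_A$.

**Theorem 5.1** *Let Assumption 2.1 hold. For every $v\in S^n_A$ and every $\mathcal G$ with $\mathcal F(\mathcal G)\ne\emptyset$, the set $L(\mathcal G)$ is bounded. In particular, (4.1) has no ray of admissible solutions.*

**Proof:**
The vector $x$ lies in the simplex $\{x\ge0\mid e^\top x\le1\}$. Let $K$ be the maximum of $\|b+Mx\|_\infty$ on this simplex. Choose $q\in\mathcal F(\mathcal G)$, and take for $u$ in (5.1) the vector $r$ of Lemma 2.1. Then $|\beta|=|q^\top(b+Mx)|\le K$ and
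$$\sum_{i=1}^{n+1}r_i\,\mu_i+\sum_{j=1}^{l}(-r^\top a^j)\,y_j\le 2K. \tag{5.2}$$
The coefficients in (5.2) are positive and the variables are nonnegative, so $\mu$ and $y$ are bounded too. □

**Remark.** In [9] the polytope $S^n_A$ is taken to be simple, in the sense that every nonempty $\mathcal F(\mathcal G)$ has dimension $n-|\mathcal G^1|-|\mathcal G^2|$. In that setting even Lemma 2.1 can be omitted. The vectors $a^j$ $(j\in\mathcal G^1)$, $e(j)$ $(j\in\mathcal G^2)$ and $e$ are then linearly independent. Indeed, multiplication by $q$ shows that $e$ cannot occur in a dependence, and a dependence among the others would let us drop an index without changing $\mathcal F(\mathcal G)$. So on $L(\mathcal G)$ the equation in (4.2) makes $(y,\mu,\beta)$ an affine function of $x$, and $x$ lies in a simplex.

It remains to draw the conclusion for the algorithm.

**Theorem 5.2** *Let Assumption 2.1 hold. From every $v\in S^n_A$ for which Assumption 4.1 holds, the algorithm reaches a solution of $LSPP_k$ in finitely many steps.*

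**Proof:**
Let the algorithm move from $X_i$ to $X_{i+1}$ along $L(\mathcal G_i)$. The face $\mathcal F(\mathcal G_0)$ contains the primal solution, and $\mathcal F(\mathcal G_i)$ contains $x/\lambda$ if $x\ne0$ at $X_i$. In both cases Theorem 5.1 and ii) make $L(\mathcal G_i)$ a bounded edge of $Q$, so its end points are vertices of $Q$.

Suppose that $\mathcal F(\mathcal G)$ contains a point $q$ and that $L(\mathcal G)$ contains a point with $x=0$. Then $(y,\mu,\beta)$ is dual feasible and $\beta=q^\top b$, so both solutions are optimal. By i) the point is $X_0$. Moreover $\mathcal G=\mathcal G_0$, since $\mathcal G$ includes the indices of all positive dual variables and indexes only inequalities binding at $q$.

At a point $X_i$ with $0<\lambda<1$, condition iii) leaves exactly one pair of partners that are both zero. Hence $X_i\in L(\mathcal G)$ only for $\mathcal G=\mathcal G_{i-1}$ and $\mathcal G=\mathcal G_i$.

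So in the graph with nodes $X_i$ and edges $\mathcal G_i$, the walk starts at a node of degree one, passes through nodes of degree two, and never turns back. It therefore visits no node twice. In particular it does not return to $x=0$, and by iii) the next step is defined until a stopping rule applies. As $Q$ has finitely many vertices, the algorithm stops, and Lemma 5.1 shows that it stops at a solution. □

## 6 Conclusions

The proof of the main theorem in [9] passes to a homogeneous system and eliminates the directions of $\lambda$, the $\lambda_j$, $\beta$, $y$ and $\mu$ one after another. Here the single inequality (5.2) takes the place of that argument. It also gives more, namely a bound that is the same for all faces.

The identity behind (5.2) further replaces the normal cones and expanding polytopes by which [9] justifies the output (its Theorem 4.1 and Lemmas 4.1 and 5.1). In the variable $x$ the four pivoting cases are one rule. The updating of affine bases, and the appendix of [9] that supports it, are thus not needed to prove that the path ends at a solution. They remain useful for following the path with only $n+1$ equations.

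Like those of [9], our results concern a single iteration. They do not show that the sequence $p^0,p^1,\dots$ converges to an equilibrium.

## Appendix

Assumption 4.1 can be dropped if the pivot rule of Section 4 is started as in Lemke [10] and ties are broken as in Dantzig, Orden and Wolfe [3]. The result is a variant of the algorithm of [9]. It needs no initial linear program, but it is stated with $n+l+2$ equations.

Let $N=n+1+l$, and split $(\varepsilon,\varepsilon^2,\dots,\varepsilon^N)$ into $g\in\Re^{n+1}$ and $h\in\Re^l$. Consider the $N+1$ equations
$$\mu+Mx-Ay-\beta e=g-b,\qquad s+A^\top x=h,\qquad t+e^\top x=1+\varepsilon^{N+1}, \tag{A.1}$$
with $x,\mu,y,s,t\ge0$ and $\beta$ free. Any nonzero linear form takes the right side to a nonzero polynomial in $\varepsilon$. So for small $\varepsilon>0$ the right side is not in the span of any $N$ columns. Consequently no basic variable is zero and no ratio test has a tie.

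Start from $x=0$, $y=0$ and $\beta=\max_j(b_j-g_j)$, where the maximum is attained at $j=i$, say. The basic variables are $\beta$, $t$, $s$ and the $\mu_j$ with $j\ne i$. Raise $x_i$ first, and afterwards always raise the partner of the variable that has just left the basis. The variable $\beta$ stays basic. Stop when $t$ leaves.

Each step is decided by the signs of finitely many polynomials in $\varepsilon$. The steps are therefore the same for all small $\varepsilon$, and they can be found by comparing coefficients lexicographically.

**Theorem A.1** *Let Assumption 2.1 hold. For every $v\in S^n_A$ this procedure stops after finitely many pivots. The vector $x$ given by the last basis at $\varepsilon=0$ solves $LSPP_k$.*

**Proof:**
Until $t$ leaves, each basis consists of $\beta$, $t$ and one member of all pairs of partners but one. Only the two members of the missing pair may enter, so each basis has at most two neighbours. The first basis has at most one, since raising $\mu_i$ merely increases $\beta$ and $\mu$ without bound. Pivots are reversible and the procedure never turns back, so no basis recurs.

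Suppose the procedure ends on a ray. Along this ray $x^\top\mu=s^\top y=0$. The vector $x$ stays in a simplex, so $x$, $s$ and $t$ are constant.

If $x=0$, then $s=h>0$ and $y=0$. At the basis from which the ray starts, the missing pair must then be some $(x_j,\mu_j)$. This forces $\beta=\max_j(b_j-g_j)$, so the basis is the first one. But there $x_i$ is raised, which contradicts $x=0$.

If $x\ne0$, put $q=x/e^\top x$. Then $q^\top\mu=0$ and $q^\top Ay=h^\top y/e^\top x\ge0$. Multiplying the first equation of (A.1) by $q-r$ gives
$$r^\top\mu+(-A^\top r)^\top y\le(q-r)^\top(b-g+Mx).$$
Hence $\mu$ and $y$ are bounded on the ray, and by (A.1) so is $\beta$. This is again a contradiction.

Thus $t$ leaves after finitely many pivots. Letting $\varepsilon$ tend to zero in the last basic solution gives a point of $Q$ with $\lambda=1$ and a zero in every pair of partners. This point lies in some $L(\mathcal G)$, and Lemma 5.1 applies. □
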